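\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\tO{\tilde{\mathcal O}}

\title{Expectation Propagation Is Accurate in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Bayesian generalized linear models, we study the error of expectation propagation (EP). The method is known empirically to be very accurate with many parameters, but its error bounds have been confined to fixed dimension. We consider smooth, well-conditioned, log-concave models with $n$ observations, $d$ parameters, and an incoherent design, for instance a Gaussian one. For all responses and every EP fixed point, we show that the mean has Euclidean error $\tO((d/n)^{3/2})$ and the covariance has Frobenius error $\tO(d/n)$. The EP credible interval of every linear contrast is asymptotically exact up to $d=n/\mathrm{polylog}(n)$, whereas the Laplace approximation can fail from $d\approx\sqrt n$ on. When $d$ is proportional to $n$, the EP marginals of the linear predictors have root-mean-square error $\tO(n^{-1/2})$ in total variation. This proves, for these models, the exactness predicted by the cavity argument of Opper and Winther. One step in the proof for credible intervals carries the comparison of local and global inverse Hessians behind the GIANT method from distributed optimization to posterior inference.
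\end{abstract}

\section{Introduction}

Bayesian analyses of large data sets require integrals over many parameters, and sampling is often too slow for routine use. A common remedy is to replace the posterior by a Gaussian. The Laplace approximation fits the Gaussian at the mode, and variational inference (VI) fits it by minimizing a divergence. Expectation propagation (EP) \cite{minka,ow00} works locally: it treats one observation exactly against a Gaussian summary of the others, and then combines the local answers.

In numerical comparisons on classification problems, EP is often almost indistinguishable from long Monte Carlo runs, even where the Laplace approximation is poor \cite{kuss,chopin}. Opper and Winther \cite{ow00,ow01} derived its fixed-point equations from the hypothesis that a linear predictor becomes Gaussian when its own observation is removed. Their argument suggests that EP is exact in large, weakly correlated systems, even with a bounded number of observations per parameter. The existing error bounds \cite{db15,db18} concern a different limit, in which the dimension is fixed and the entire posterior becomes Gaussian. To our knowledge, it has remained open whether the fixed points of EP are accurate when the dimension grows with the sample size.

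We answer this question for well-conditioned log-concave models with incoherent designs. One of our lemmas adapts the analysis of GIANT, a distributed Newton method of Wang, Roosta-Khorasani, Xu, and Mahoney \cite{giant}. There, each worker inverts a local Hessian. After all the local inverses are expanded around the global one, the leading errors cancel in the aggregate, and incoherence makes the rest small. Hence the harmonic mean of the Hessians agrees with their arithmetic mean to second order. We apply this argument to the Hessians at random points of the posterior in Lemma~\ref{lem:hm}, which is used for Theorem~\ref{thm:proj}.

Sections~\ref{sec:related} and~\ref{sec:contrib} discuss earlier results and ours. Section~\ref{sec:problem} specifies the model, Section~\ref{sec:alg} describes EP, and Section~\ref{sec:theory} states the guarantees. The appendices contain the proofs.

\subsection{Related Work}\label{sec:related}

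The closest results are those of Dehaene and Barthelm\'e. They bound the errors of EP fixed points for one parameter and strongly log-concave factors \cite{db15}, and they relate EP to Newton's method in the large-data limit \cite{db18}. Opper, Paquet, and Winther \cite{opw} give formal cumulant corrections to EP in any dimension.

Dimension-dependent bounds are known for the Laplace approximation \cite{katsevich} and for Gaussian VI \cite{kr}. They are small when $d^2\ll n$; see Table~\ref{tab}. Laplace expansions of order $L$ extend the range to $d^{L+1}\ll n^L$ \cite{kk}, using more derivatives as $L$ increases. These papers allow more general potentials than ours, and they do not treat EP.

For $d$ proportional to $n$, there are rigorous replica and Thouless--Anderson--Palmer (TAP) formulas for several random models \cite{st,bkmmz,bcps,fls,cflm}. They are asymptotic and use the distribution of the disorder. Our bounds hold at finite $n$, under a deterministic condition on the design, simultaneously for all responses and all fixed points.

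Besides \cite{giant}, we borrow two devices. Representing a response by a linearized diffusion goes back to Helffer and Sj\"ostrand \cite{hs}. Deforming a model while holding moments fixed underlies the expansions of Plefka \cite{plefka} and of Georges and Yedidia \cite{gy}. They scale the couplings, whereas we scale the losses and hold the EP solution fixed.

\begin{table}[t]
\centering
\caption{Errors of Gaussian approximations, in units of the posterior standard deviation. Regularity constants are suppressed, and the hypotheses of the four results differ.}
\label{tab}
\medskip
\begin{tabular}{llll}
\hline
Method & Mean & Covariance & Bounds vanish when\\
\hline
EP [this work] & $\tO((d/n)^{3/2})$ & $\tO(d/n)$, Frobenius & $d\le n/\mathrm{polylog}(n)$\\
EP \cite{db15} & $\mathcal O(n^{-3/2})$ & $\mathcal O(1/n)$ & $d=1$\\
Gaussian VI \cite{kr} & $\mathcal O(d^3/n^{3/2})$ & $\mathcal O(d^2/n)$, spectral & $d\ll\sqrt n$\\
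Laplace \cite{katsevich} & $\mathcal O(d/\sqrt n)$ & $\mathcal O(d^2/n)$, spectral & $d\ll\sqrt n$\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}\label{sec:contrib}

$\bullet$ We bound the errors in the mean and covariance of every EP fixed point. The rates are those known in one dimension, with $1/n$ replaced by $d/n$, up to logarithmic factors.

$\bullet$ For $d\le n/\mathrm{polylog}(n)$, every one-dimensional projection of the posterior is close to the corresponding projection of the EP Gaussian. Under the same assumptions, the mode can be of order $d/\sqrt n$ standard deviations from the mean.

$\bullet$ For $d$ proportional to $n$, the relevant marginals need not be Gaussian. We show that EP recovers them on average, together with the log-evidence per observation, at rate $\tO(n^{-1/2})$.

\section{Problem Formulation}\label{sec:problem}

Let $X\in\R^{n\times d}$, $n\ge2$, have nonzero rows $x_1^T,\dots,x_n^T$. The posterior is $\pi=e^{-V}/Z$, where
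\begin{equation}\label{eq:V}
V(w)=\tfrac12(w-w^\circ)^TQ(w-w^\circ)+\sum_{i=1}^n\ell_i(x_i^Tw).
\end{equation}
The responses are part of the losses $\ell_i$ and may depend on $X$ in any way. We write $\bar w$ and $\Sigma$ for the mean and covariance of $\pi$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $h=\max_i\|x_i\|^2$.

\begin{assumption}\label{as}
For some $\kappa\ge2$:
\begin{enumerate}
\item[(a)] each $\ell_i$ is $C^4$, with $0\le\ell_i''\le1$ and $|\ell_i'''|,|\ell_i''''|\le\kappa$;
\item[(b)] $Q\succeq\kappa^{-1}I$, \ $Q+X^TX\preceq\kappa I$, \ and $\|x_i\|^2\ge h/\kappa$ for all $i$.
\end{enumerate}
\end{assumption}

In these coordinates the posterior standard deviation is of order one in every direction. Part (b) gives $h\le\kappa$ and, by taking a trace,
\[
h\le\kappa^2d/n .
\]
The logistic and probit losses satisfy (a). If instead $\gamma\le\ell_i''\le\gamma+1$, we move $\gamma z^2/2$ from each loss into the quadratic term, which adds $\gamma X^TX$ to $Q$. Strongly convex losses can therefore be combined with a flat prior.

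\section{Algorithm Description}\label{sec:alg}

\subsection{Sites and Tilted Distributions}

EP replaces each $\ell_i$ by a convex quadratic $\tilde\ell_i$, called a \emph{site}. Throughout, ``quadratic'' means a polynomial of degree at most two. Let $\tilde V$ be the resulting potential, and let
\[
q=e^{-\tilde V}/\hat Z=\mathcal N(\hat w,\hat\Sigma).
\]
Deleting the $i$-th site from $q$ gives the \emph{cavity} distribution, and inserting $\ell_i$ in its place gives the \emph{tilted} distribution. An update chooses $\tilde\ell_i$ to reproduce the moments of $z_i=x_i^Tw$ under the tilted distribution. It needs only one-dimensional integrals.

\subsection{Fixed Points}

A \emph{fixed point} is a family of convex quadratics satisfying
\begin{equation}\label{eq:fp}
\E_q\big[z_i^k\,e^{\tilde\ell_i(z_i)-\ell_i(z_i)}\big]=\E_q[z_i^k],\qquad k=0,1,2,\quad i=1,\dots,n.
\end{equation}
Sequential, parallel, and damped EP share these fixed points. Put $u_i=x_i/\|x_i\|$. We denote by $\pi_i$, $q_i$, and $p_i$ the densities of $u_i^Tw$ under $\pi$, under $q$, and under the $i$-th tilted distribution. EP estimates $\bar w,\Sigma,\pi_i,Z$ by $\hat w,\hat\Sigma,p_i,\hat Z$.

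\begin{proposition}\label{prop:exist}
Under Assumption~\ref{as}, a fixed point exists.
\end{proposition}

\subsection{Local and Global Hessians}

Let $H=\nabla^2V(w)$ with $w\sim\pi$, and let $\bar H=\E H$. The Cram\'er--Rao and Brascamp--Lieb inequalities give
\begin{equation}\label{eq:sandwich}
\bar H^{-1}\preceq\Sigma\preceq\E[H^{-1}].
\end{equation}
Thus the posterior precision lies between the harmonic and arithmetic means of the Hessians. These are the two matrices compared in \cite{giant}. The same cancellation shows that they differ by $\mathcal O(h)$, and this forces every projection of $\pi$ to be nearly Gaussian when $h$ is small.

That estimate does not locate $\bar w$, and it is uninformative when $h$ is of order one. We therefore make a second comparison. The $i$-th local problem is the posterior conditioned on $u_i^Tw=s$, and its response to $s$ is governed by a local inverse Hessian. We expand these $n$ responses around a single global one. Incoherence then shows that conditional first and second moments are quadratic in $s$, up to remainders that can be summed over $i$. The quadratic parts are the ones that \eqref{eq:fp} cancels.

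\section{Theoretical Analysis}\label{sec:theory}

Every Hessian of \eqref{eq:V} has the form $H_D=Q+X^TDX$, with $D$ diagonal and $0\preceq D\preceq I$. Put $M_D=I-H_D/\kappa$, so that $\|M_D\|\le1-\kappa^{-2}$.

\begin{definition}[Mutual Coherence]\label{def:mu}
The mutual coherence is the least $\mu\ge1$ such that
\[
\sum_{i\ne j}(x_i^TNx_j)^4\le\mu h^2
\]
for every finite product $N=M_{D_1}\cdots M_{D_k}$, including $N=I$.
\end{definition}

\begin{remark}
The quantity $\mu$ does not depend on the losses. It always satisfies $\mu\le\kappa^2d$, because $|x_i^TNx_j|\le h$ and $\|XNX^T\|_F^2\le\kappa^2d$. For Gaussian designs it is bounded by a constant (Section~\ref{sec:gauss}). Some condition of this kind is needed: $r$ independent copies of an instance on which EP is inexact have $\sqrt r$ times its error, with the same $\kappa$ and $h$.
\end{remark}

Below, $C$ denotes constants that depend only on $\kappa$, and $c$ denotes absolute constants. We write $A\lesssim B$ or $A=\tO(B)$ for
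\[
A\le C\,\big(\mu\log(n+d)\big)^{c}\,B .
\]

\subsection{Mean and Covariance}

\begin{theorem}\label{thm:mom}
Under Assumption~\ref{as}, every fixed point satisfies
\[
\|\bar w-\hat w\|\lesssim h^{3/2}\qquad\text{and}\qquad\|\Sigma-\hat\Sigma\|_F\lesssim h .
\]
\end{theorem}

\begin{theorem}\label{thm:proj}
Under Assumption~\ref{as}, for every fixed point and every $v\ne0$, the laws $\pi_v$ and $q_v$ of $v^Tw$ under $\pi$ and $q$ satisfy
\[
\TV(\pi_v,q_v)\le C\sqrt h+\tO(h).
\]
\end{theorem}

\begin{remark}
Suppose that $\kappa$ and $\mu$ are bounded and $d\le n/\log^{c}n$ for a large enough $c$. Then every EP credible interval for every linear contrast has its nominal posterior probability, up to an error that tends to zero uniformly. The contrast may be chosen after seeing the data.
\end{remark}

\subsection{Marginals and Evidence}

\begin{theorem}\label{thm:marg}
Under Assumption~\ref{as}, every fixed point satisfies
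\[
\frac1n\sum_{i=1}^n\TV(\pi_i,p_i)^2\lesssim\frac1n
\qquad\text{and}\qquad
\frac1n\,\big|\log Z-\log\hat Z\big|\lesssim\frac{h^{3/2}}{\sqrt n}.
\]
\end{theorem}

\begin{remark}
None of the theorems requires $h$ to be small. For $d$ proportional to $n$, Theorem~\ref{thm:mom} says that the means and variances of the $d$ coordinates have root-mean-square error $\tO(n^{-1/2})$. Theorem~\ref{thm:marg} gives the same rate for the full distributions of the linear predictors.
\end{remark}

\subsection{Gaussian Designs}\label{sec:gauss}

\begin{proposition}\label{prop:gauss}
Fix $K\ge1$. Let $X$ have independent $\mathcal N(0,1/n)$ entries, with $d\le Kn$. Let $Q=Q_0+\gamma X^TX$, where $Q_0$ and $\gamma$ are deterministic, $0\preceq Q_0\preceq KI$, and $0\le\gamma\le K$. Assume that either $Q_0\succeq I/K$, or $\gamma\ge1/K$ and $d\le n/2$. There are constants $\kappa$ and $C_K$, depending only on $K$, such that Assumption~\ref{as}(b) holds and $\mu\le C_K$ with probability at least $1-C_Kne^{-d/C_K}$.
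\end{proposition}

This includes logistic and probit regression with a standard Gaussian prior when $d$ is proportional to $n$. Rows with a well-conditioned covariance reduce to this case by a linear change of variables.

\begin{remark}
The Laplace approximation can fail in this setting. Take $w^\circ=0$ and $\ell_i(z)=\varphi(\mathrm{sgn}(x_{i1})z)$, where $\varphi(z)=\log(1+e^{z-1})-z/(1+e)$. Then $\varphi'(0)=0$ and $\varphi'''(0)>0$, and the mode is $0$. In the first coordinate of $\E\nabla V=0$, center the argument of each $\ell_i'$ and apply Taylor's formula. This gives
\[
2\kappa\|\bar w\|\ge\sum_ix_{i1}\,\E\,\ell_i'\big(x_i^T(w-\bar w)\big)
\ge\sum_i|x_{i1}|\Big(\tfrac12\varphi'''(0)\,x_i^T\Sigma x_i-Ch^{3/2}\Big).
\]
If $\log n\ll d$ and $d/n$ is below a constant, the right side is at least $d/(C\sqrt n)$ with high probability.
\end{remark}

\section{Conclusions and Future Work}

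For smooth, well-conditioned, log-concave models with incoherent designs, every EP fixed point is accurate far beyond the range $d^2\ll n$. The accuracy is uniform over directions for nearly linear $d$, and it holds on average for linear $d$.

We have not proved that the EP iteration converges, and we do not claim that the rates are optimal for Gaussian designs. Our constants grow quickly with $\kappa$. In particular, logistic regression with $d\ll n$ and a very weak prior would need a local version of Assumption~\ref{as}. Removing the logarithmic factors and allowing nonconvex losses are also open.

\appendix

\section{Proof of the Main Results}

Section~\ref{app:not} collects standard facts. Sections~\ref{app:hm} to~\ref{app:match} state four lemmas, and Section~\ref{app:complete} deduces the theorems. The longer proofs are in the subsequent appendices.

\subsection{Notation}\label{app:not}

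Let $\mathcal V$ be the class of potentials \eqref{eq:V} with the given $Q$ and $X$, any $w^\circ$, and any losses satisfying Assumption~\ref{as}(a). The class is invariant under translations. We write $g_i(s)=\ell_i(\|x_i\|s)$ and $\tilde g_i(s)=\tilde\ell_i(\|x_i\|s)$. Assumption~\ref{as}(b) gives
\begin{equation}\label{eq:frame}
\sum_iu_iu_i^T\preceq\frac{\kappa^2}{h}I .
\end{equation}

Call a density on $\R$ \emph{regular} if the second derivative of its negative logarithm lies in $[\kappa^{-1},\kappa]$. A regular density with mean $a$ has its mode within $C$ of $a$, and it lies between $C^{-1}e^{-C(s-a)^2}$ and $Ce^{-(s-a)^2/C}$. Hence its central moments of each fixed order are bounded, and the covariance matrix of $(s-a,(s-a)^2)$ is at least $C^{-1}I$.

For $V\in\mathcal V$ and $w\sim\pi$ we use three facts \cite{bl,bgl}.
\begin{itemize}
\item[(F1)] $\Var f\le\E[\nabla f^TH^{-1}\nabla f]\le\kappa\,\E\|\nabla f\|^2$ for smooth $f$.
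\item[(F2)] $\|f-\E f\|_{L^p}\le C\sqrt p$ for $1$-Lipschitz $f$ and $p\ge1$.
\item[(F3)] For a unit vector $u$, the density of $u^Tw$ is regular.
\end{itemize}
The lower bound in (F3) is the preservation of strong log-concavity by marginals. The upper bound holds because the second derivative equals $\E[u^THu\mid u^Tw]-\Var(u^T\nabla V\mid u^Tw)$.

\subsection{Analysis of the Harmonic Mean}\label{app:hm}

The first part of the next lemma is the averaging argument of \cite{giant}, with posterior draws in place of workers.

\begin{lemma}\label{lem:hm}
For $V\in\mathcal V$ we have $\E[H^{-1}]\preceq\bar H^{-1}+ChI$. For each unit vector $v$,
\[
\KL\big(\pi_v\,\big\|\,\mathcal N(v^T\bar w,v^T\Sigma v)\big)\le Ch .
\]
\end{lemma}

\begin{proof}
With $G=H-\bar H$,
\[
H^{-1}=\bar H^{-1}-\bar H^{-1}G\bar H^{-1}+\bar H^{-1}GH^{-1}G\bar H^{-1}.
\]
The middle term has mean zero. By (F1), $\Var\,\ell_i''(x_i^Tw)\le Ch$. Thus, for each fixed $y$,
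\[
\E\|Gy\|^2\le\kappa\sum_i(x_i^Ty)^2\,\Var\,\ell_i''(x_i^Tw)\le Ch\|y\|^2 .
\]
This proves the first claim.

Let $Y=v^Tw$, $\sigma^2=v^T\bar H^{-1}v\ge1/\kappa$, and $\xi=v^T\bar H^{-1}\nabla V(w)$. Integration by parts gives $\E\xi^2=\sigma^2$ and $\E[\xi\varphi(Y)]=\sigma^2\E\varphi'(Y)$ for test functions $\varphi$. The score of $Y$ is therefore $-\E[\xi\mid Y]/\sigma^2$, and its Fisher information satisfies $\mathcal I\le\sigma^{-2}$. By (F1) and the first claim, $\Var Y\le\sigma^2+Ch$. The Gaussian logarithmic Sobolev inequality bounds the divergence by $\frac12(\mathcal I\,\Var Y-1)\le Ch$.
\end{proof}

\subsection{Analysis of the Local Problems}

A function on $\R$ is \emph{$\epsilon$-quadratic at $a$} if it differs from some quadratic by at most $\epsilon(1+|s-a|)^{c_0}$ for all $s$. Here $c_0$ is a sufficiently large absolute constant. Lemma~\ref{lem:local} is the main estimate, and it is proved in Appendix~\ref{app:local}.

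\begin{lemma}\label{lem:local}
Let $V\in\mathcal V$ and $a_i=u_i^T\bar w$.
\begin{enumerate}
\item[(i)] The function $-\log\pi_i-g_i$ is $\epsilon_i$-quadratic at $a_i$, where $\sum_i\epsilon_i^2\lesssim1$.
\item[(ii)] Let $B$ be symmetric, let $\|v\|^2+\|B\|_F^2\le1$, and put
\begin{equation}\label{eq:f}
f(w)=v^T(w-\bar w)+(w-\bar w)^TB(w-\bar w).
\end{equation}
Then $\phi_i(s)=\E_\pi[f\mid u_i^Tw=s]$ is $\eta_i$-quadratic at $a_i$, where $\sum_i\eta_i\lesssim h^{-1/2}$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of Moment Matching}\label{app:match}

We join $q$ to $\pi$ by a path of models that all have $q$ as an EP solution. This avoids any need for uniqueness or stability of the fixed point. Lemma~\ref{lem:path} is proved in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
Take a fixed point with $\hat w=0$. There are functions $g_{i,\theta}$, $0\le\theta\le1$, with $g_{i,0}=\tilde g_i$ and $g_{i,1}=g_i$, such that $g_{i,\theta}-\theta g_i$ is a quadratic depending smoothly on $\theta$, and:
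\begin{enumerate}
\item[(i)] the potential $V_\theta$ obtained by replacing each $g_i$ with $g_{i,\theta}$ belongs to $\mathcal V$;
\item[(ii)] $p_{i,\theta}=q_ie^{\tilde g_i-g_{i,\theta}}$ is a regular density with mean $0$ and variance $u_i^T\hat\Sigma u_i$;
\item[(iii)] $\psi_{i,\theta}=\partial_\theta g_{i,\theta}$ is orthogonal to all quadratics in $L^2(p_{i,\theta})$, and
\[
|\psi_{i,\theta}''|\le h,\qquad|\psi_{i,\theta}'''|\le Ch^{3/2},\qquad|\psi_{i,\theta}^{(k)}(0)|\le Ch^{3/2}\quad(k=0,1,2).
\]
\end{enumerate}
\end{lemma}

The last lemma shows that two moments determine a marginal whose cavity factor is nearly Gaussian.

\begin{lemma}\label{lem:1d}
Let $p$ and $\nu$ be regular densities with means $0$ and $a$, where $|a|\le1$. Let $b$ be the variance of $\nu$ minus that of $p$. If $\log(p/\nu)$ is $\epsilon$-quadratic at $a$, then
\[
\int(1+|s|)^5\,|\nu-p|\,ds\le C(|a|+|b|+\epsilon).
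\]
\end{lemma}

\begin{proof}
Up to an additive constant, $\log(p/\nu)=S+R$, where $S=\beta_1s+\beta_2s^2$ and $|R|\le C\epsilon(1+|s|)^{c_0}$. For $0\le t\le1$, the densities $\nu_t\propto p^{1-t}\nu^t$ are regular. Their modes lie between those of $p$ and $\nu$, so their means are bounded. For any $\varphi$ of polynomial growth,
\begin{equation}\label{eq:1d}
\E_\nu\varphi-\E_p\varphi=-\int_0^1\Cov_{\nu_t}(\varphi,S+R)\,dt .
\end{equation}
For $\varphi=S$ the left side is $\beta_1a+\beta_2(b+a^2)$, while $\Var_{\nu_t}S\ge\|\beta\|^2/C$. Hence $\|\beta\|\le C(|a|+|b|+\epsilon)$. Now apply \eqref{eq:1d} to $\varphi=(1+|s|)^5\,\mathrm{sgn}(\nu-p)$.
\end{proof}

\subsection{Completing the Proofs}\label{app:complete}

Translate so that $\hat w=0$. Let $\pi_\theta=e^{-V_\theta}/Z_\theta$ have mean $\bar w_\theta$ and covariance $\Sigma_\theta$, and let
\[
\mathcal E(\theta)=\big(\|\bar w_\theta\|^2+\|\Sigma_\theta-\hat\Sigma\|_F^2\big)^{1/2},\qquad\mathcal E(0)=0 .
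\]
We first bound $\mathcal E$. Fix $\theta$, omit it from the notation, and take expectations under $\pi_\theta$. Put
\[
s_i=u_i^Tw,\qquad a_i=u_i^T\bar w,\qquad\bar s_i=s_i-a_i,\qquad b_i=u_i^T(\Sigma-\hat\Sigma)u_i .
\]
Since $|b_i|\le\|(\Sigma-\hat\Sigma)u_i\|$, inequality \eqref{eq:frame} gives
\begin{equation}\label{eq:ab}
\|a\|+\|b\|\le Ch^{-1/2}\mathcal E .
\end{equation}

Take $f$ and $\phi_i$ as in Lemma~\ref{lem:local}, applied to $V_\theta$. Let $\Pi_i$ be the projection onto quadratics in $L^2(\pi_i)$. Differentiation under the integral gives
\begin{align}
-\frac{d}{d\theta}\big(v^T\bar w+\mathrm{tr}(B\Sigma)\big)
&=\sum_i\Cov\big(f,\psi_i(s_i)\big)\notag\\
&=\sum_i\Cov_{\pi_i}(\Pi_i\phi_i,\psi_i)+\sum_i\E_{\pi_i}\big[(\phi_i-\Pi_i\phi_i)(\psi_i-\Pi_i\psi_i)\big].\label{eq:split}
\end{align}

\paragraph{The remainders.}
Taylor's formula at $a_i$ gives $\|\psi_i-\Pi_i\psi_i\|_{L^2(\pi_i)}\le Ch^{3/2}$. Lemma~\ref{lem:local}(ii) gives $\|\phi_i-\Pi_i\phi_i\|_{L^2(\pi_i)}\le C\eta_i$. The last sum in \eqref{eq:split} is thus at most $Ch^{3/2}\sum_i\eta_i\lesssim h$ in absolute value.

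\paragraph{The quadratic parts.}
Write $\Pi_i\phi_i=\mathrm{const}+\beta_{i1}\bar s_i+\beta_{i2}\bar s_i^2$. By (F1) and \eqref{eq:frame}, $\Var f\le C$ and
\[
\Var\Big(\sum_iy_{i1}\bar s_i+y_{i2}\bar s_i^2\Big)\le\frac Ch\sum_{i,k}y_{ik}^2\qquad\text{for all }y .
\]
Duality gives $\sum_{i,k}\Cov(f,\bar s_i^k)^2\le C/h$. The covariance matrix of $(\bar s_i,\bar s_i^2)$ is bounded below, so
\begin{equation}\label{eq:beta}
\sum_{i,k}\beta_{ik}^2\le C/h .
\end{equation}
Next we claim that, for $k=1,2$,
\begin{equation}\label{eq:cancel}
|\Cov(\bar s_i^k,\psi_i)|\le Ch(|a_i|+|b_i|)+Ch^{3/2}\epsilon_i .
\end{equation}
Suppose $|a_i|\le1$. The covariance equals $\E_{\pi_i}[S\psi_i]$, where $S=\bar s_i^k-\E\bar s_i^k$ is a quadratic with bounded coefficients. By Lemma~\ref{lem:path}(iii), $\E_{p_i}[S\psi_i]=0$ and $|S\psi_i|\le Ch^{3/2}(1+|s|)^5$. Moreover, $\log p_i+g_i$ is quadratic, so $\log(p_i/\pi_i)$ is $\epsilon_i$-quadratic at $a_i$. Lemma~\ref{lem:1d} gives \eqref{eq:cancel}. If $|a_i|>1$, then $|\psi_i'(s)|\le Ch(1+|s|)$ and (F1) bound the covariance by $Ch|a_i|$.

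By \eqref{eq:ab}, \eqref{eq:beta}, and \eqref{eq:cancel}, the first sum on the last line of \eqref{eq:split} is at most $C\mathcal E+Ch\|\epsilon\|$ in absolute value. The coefficient of $\mathcal E$ depends only on $\kappa$. Taking the supremum over $(v,B)$, we see that the curve $(\bar w_\theta,\Sigma_\theta)$ has speed at most $C\mathcal E(\theta)+\tO(h)$. Gr\"onwall's inequality yields, uniformly in $\theta$,
\begin{equation}\label{eq:E}
\mathcal E\lesssim h,\qquad\|a\|+\|b\|\lesssim\sqrt h .
\end{equation}
Let $e_i=\int(1+|s|)^5|\pi_i-p_i|\,ds$. Lemma~\ref{lem:1d} bounds $e_i$ when $|a_i|\le1$. Otherwise $e_i\le C|a_i|^5\lesssim|a_i|$ by \eqref{eq:E}. Consequently, again uniformly in $\theta$,
\begin{equation}\label{eq:e}
\sum_ie_i^2\lesssim1 .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:mom}.}
Take $\theta=1$. The covariance bound is contained in \eqref{eq:E}. To sharpen the bound on the mean, let $r_i=g_i-\tilde g_i=\int_0^1\psi_{i,\theta}\,d\theta$. The identity $\E\nabla V=0$ reads
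\[
\hat\Sigma^{-1}\bar w=-\sum_iu_i\,\E_{\pi_i}r_i' .
\]
Both $p_i=q_ie^{-r_i}$ and $q_i$ have mean zero, so integration by parts gives $\E_{p_i}r_i'=0$. Also $|r_i''(0)|+|r_i'''(0)|\le Ch^{3/2}$ and $|r_i''''|\le Ch^2$. Expanding $r_i'$ to second order at zero,
\[
|\E_{\pi_i}r_i'|=|\E_{\pi_i}r_i'-\E_{p_i}r_i'|\le Ch^{3/2}(|a_i|+a_i^2+|b_i|)+Ch^2e_i .
\]
By \eqref{eq:E} and \eqref{eq:e}, this vector has norm $\tO(h^2)$. Then \eqref{eq:frame} gives $\|\bar w\|\lesssim h^{3/2}$.\qed

\paragraph{Proof of Theorem~\ref{thm:proj}.}
We may assume $\|v\|=1$. By Lemma~\ref{lem:hm} and Pinsker's inequality, $\pi_v$ is within $C\sqrt h$ of $\mathcal N(v^T\bar w,v^T\Sigma v)$ in total variation. This Gaussian and $q_v$ have variances in $[\kappa^{-1},\kappa]$, so their distance is at most $C\mathcal E(1)\lesssim h$.\qed

\paragraph{Proof of Theorem~\ref{thm:marg}.}
The first claim follows from \eqref{eq:e}. For the second, $Z_0=\hat Z$, $Z_1=Z$, and $\E_{p_i}\psi_i=0$ for each $\theta$. Hence
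\[
\Big|\frac d{d\theta}\log Z_\theta\Big|=\Big|\sum_i\E_{\pi_i}\psi_i\Big|\le Ch^{3/2}\sum_ie_i\lesssim h^{3/2}\sqrt n .
\]
Integrate over $\theta$.\qed

\section{Proof of Lemma~\ref{lem:local} (Local Problems)}\label{app:local}

\paragraph{The global process.}
Let $T=3\kappa\log(n+d)$. On $[0,T]$, run the stationary diffusion
\[
dw_t=-\nabla V(w_t)\,dt+\sqrt2\,dW_t,\qquad w_0\sim\pi ,
\]
and put
\[
\Omega=1+\|\nabla f(w_T)\|+\max_i\sup_{t\le T}|u_i^T(w_t-\bar w)| .
\]
The function $u_i^T\nabla V$ is $\kappa$-Lipschitz with mean zero. By (F2), the integrated equation, and the maximal inequality for Brownian motion, each supremum above has $L^p$ norm at most $CT\sqrt p$. The function $\|\nabla f\|$ is $2$-Lipschitz with bounded mean. Taking $p\ge\log n$ to handle the maximum, we obtain $\E\Omega^k\lesssim1$ for each fixed $k$.

Let $H_t=\nabla^2V(w_t)$. Define $U(t,\tau)$ by $\partial_tU=-H_tU$ and $U(\tau,\tau)=I$. It is a contraction, and it is the kernel of the inverse of $\partial_t+H_t$. Define $A_{ii}=0$ and, for $k\ne i$,
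\[
A_{ki}=|x_k^Tu_i|+\int_0^T\sup_{t\in[\tau,T]}\Big(|x_k^TU(t,\tau)u_i|+|x_k^TU(t,\tau)H_\tau u_i|\Big)d\tau .
\]
Put $\alpha_i=(\sum_kA_{ki}^4)^{1/4}$. We claim that, on every path,
\begin{equation}\label{eq:A}
\sum_i\alpha_i^4\lesssim1,\qquad\max_k\sum_iA_{ki}^2\lesssim1 .
\end{equation}
Indeed, with $M_t=I-H_t/\kappa$,
\[
U(t,\tau)=e^{-\kappa(t-\tau)}\sum_{j\ge0}\kappa^j\int_{\tau<t_1<\dots<t_j<t}M_{t_j}\cdots M_{t_1}\,dt_1\cdots dt_j
\]
is an average of products $N$ as in Definition~\ref{def:mu}. Furthermore, for any vector $y$,
\[
\sup_{t\in[\tau,T]}|x_k^TU(t,\tau)y|\le|x_k^Ty|+\int_\tau^T|x_k^TH_tU(t,\tau)y|\,dt .
\]
Substituting $H_t=\kappa(I-M_t)$, we see that $A$ is dominated entrywise by a positive mixture of the matrices $(|x_k^TNu_i|)_{k\ne i}$, of total mass at most $CT^2$. For each of these, the sum of the fourth powers of the entries is at most $C\mu$. Each row has norm at most $C$ by \eqref{eq:frame}. Minkowski's inequality gives \eqref{eq:A}.

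\paragraph{The local processes.}
Fix $i$ and $s$. Write $u=u_i$ and $P=I-uu^T$, and let $X'$ be $X$ with its $i$-th row set to zero. Using the same Brownian motion, define
\[
dy_t=-P\nabla V(y_t)\,dt+\sqrt2\,P\,dW_t,\qquad y_0=Pw_0+su .
\]
This process stays in the hyperplane $u^Ty=s$. Its invariant law is $\pi$ conditioned on that hyperplane. Since the noise is additive, $y_t$ is pathwise $C^3$ in $s$. Put $\delta=y-w$ and $J_j=\partial_s^jy$ for $j=1,2,3$.

We write $\lessapprox$ for a pathwise bound, uniform in $t\le T$, that hides the factors in $\lesssim$ and an absolute power of $\Omega(1+|s-a_i|)$.

Each $\xi\in\{\delta,J_1,J_2,J_3\}$ satisfies $P\xi_0=0$ and an equation
\begin{equation}\label{eq:lin}
\frac d{dt}P\xi=-P(H_t+X'^T\Delta_tX')\xi-PX'^TF_t,\qquad u^T\xi=\zeta_t .
\end{equation}
The data are as follows. Products of vectors are entrywise, and the derivatives of the losses are evaluated at $Xy_t$.
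\[
\begin{array}{c|c|c}
\xi&\zeta_t&F_t\\\hline
\delta&s-u^Tw_t&0\\
J_1&1&0\\
J_2&0&\ell'''\,(X'J_1)^2\\
J_3&0&\ell''''\,(X'J_1)^3+3\ell'''\,(X'J_1)(X'J_2)
\end{array}
\]
For the $J_j$, the diagonal matrix $\Delta_t$ has entries $\ell_k''(x_k^Ty_t)-\ell_k''(x_k^Tw_t)$. For $\delta$, the first of these two terms is averaged over the segment from $w_t$ to $y_t$. Row $i$ drops out because $Px_i=0$. In all cases,
\begin{equation}\label{eq:Delta}
|(\Delta_t)_{kk}|\le\kappa|x_k^T\delta_t|,\qquad\kappa^{-1}I\preceq H_t+X'^T\Delta_tX'\preceq\kappa I .
\end{equation}
Taking the inner product of \eqref{eq:lin} with $P\xi$ gives
\begin{equation}\label{eq:energy}
\sup_t\|\xi_t\|\le C\sup_t(|\zeta_t|+\|F_t\|).
\end{equation}

\paragraph{Expansion around the global inverse.}
Put $\lambda=u^T(H_t+X'^T\Delta_tX')\xi+u^TX'^TF$. It obeys the same bound as $\|\xi\|$ in \eqref{eq:energy}. Equation \eqref{eq:lin} becomes
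\[
(\partial_t+H_t)P\xi=\lambda u-\zeta H_tu-X'^T(\Delta X'\xi+F).
\]
Thus $\xi=\xi^\circ+\varrho$, where
\begin{equation}\label{eq:duh}
\begin{aligned}
\xi_t^\circ&=\zeta_tu+\int_0^tU(t,\tau)(\lambda_\tau u-\zeta_\tau H_\tau u)\,d\tau,\\
\varrho_t&=-\int_0^tU(t,\tau)X'^T(\Delta_\tau X'\xi_\tau+F_\tau)\,d\tau .
\end{aligned}
\end{equation}

Consider $\xi\in\{\delta,J_1\}$. Then $|\zeta|,|\lambda|,\|\xi\|\lessapprox1$, and so $|x_k^T\xi^\circ|\lessapprox A_{ki}$ for $k\ne i$. The remainder solves
\[
\dot\varrho=-(H_t+X'^T\Delta_tX')\varrho-X'^T\Delta_tX'\xi^\circ,\qquad\varrho_0=0 .
\]
As in the analysis of \cite{giant}, it is controlled by a product of two errors. By \eqref{eq:Delta} and H\"older's inequality,
\begin{equation}\label{eq:rho}
\|\varrho\|\lessapprox\alpha_i\,\sup_t\|X'\delta_t\|_4 .
\end{equation}
For $\xi=\delta$, the crude bound $\|X'\delta\|_4\le C\|\delta\|\lessapprox1$ gives $\|\varrho\|\lessapprox\alpha_i$, and hence $\|X'\delta\|_4\lessapprox\alpha_i$. Substitute this back into \eqref{eq:rho}, and recall that $\alpha_i\lesssim1$. For both $\xi=\delta$ and $\xi=J_1$ we obtain
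\begin{equation}\label{eq:first}
\|\varrho\|\lessapprox\alpha_i^2,\qquad\|X'\xi\|_4\lessapprox\alpha_i,\qquad|x_k^T\xi|\lessapprox A_{ki}+\alpha_i^2\quad(k\ne i).
\end{equation}

The table and \eqref{eq:energy}, applied first to $J_2$ and then to $J_3$, now give
\begin{equation}\label{eq:second}
\|F\|+|\lambda|+\|\xi\|\lessapprox\alpha_i^2\qquad\text{for }\xi\in\{J_2,J_3\}.
\end{equation}
For $\xi=J_3$, put $m=(X'J_1)^2+|X'J_2|+|X'J_3|$. Then \eqref{eq:Delta}, \eqref{eq:first}, and \eqref{eq:second} show that
\begin{equation}\label{eq:third}
|(\Delta X'J_3+F)_k|\lessapprox(A_{ki}+\alpha_i^2)\,m_k,\qquad\|m\|\lessapprox\alpha_i^2 .
\end{equation}

\paragraph{Distance from equilibrium.}
Let $y_t^*$ be a stationary local process driven by the same Brownian motion. By strong convexity, $\|y_T-y_T^*\|\le e^{-T/\kappa}\|y_0-y_0^*\|$. Put $z=\bar w+(s-a_i)u$. Since $\E\nabla V=0$, we have $\|\nabla V(z)\|\le C(\sqrt d+|s-a_i|)$. Integration by parts on the hyperplane gives $\E\langle\nabla V(y_0^*),y_0^*-z\rangle=d-1$. Together with strong convexity, this yields $\E\|y_0^*-z\|^2\le Cd(1+|s-a_i|)^2$. Also $\E\|y_0-z\|^2\le\kappa d$. Therefore
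\begin{equation}\label{eq:mix}
\big|\E\varphi(y_T)-\E_\pi[\varphi\mid u^Tw=s]\big|\le C(n+d)^{-2}(1+|s-a_i|)^2
\end{equation}
whenever $\|\nabla\varphi(w)\|\le C(1+\|w-\bar w\|)$.

\paragraph{Proof of (i).}
Let $\varphi(w)=u^T\nabla V(w)-g_i'(u^Tw)$. It is $\kappa$-Lipschitz, and
\[
(-\log\pi_i-g_i)'(s)=\E_\pi[\varphi\mid u^Tw=s].
\]
By \eqref{eq:first} and \eqref{eq:second},
\[
|\partial_s^2\varphi(y_T)|=\Big|\nabla\varphi^TJ_2+\sum_{k\ne i}(x_k^Tu)\,\ell_k'''\,(x_k^TJ_1)^2\Big|\le C\big(\|J_2\|+\|X'J_1\|_4^2\big)\lessapprox\alpha_i^2 .
\]
Neither $\alpha_i$ nor $\Omega$ depends on $s$. Expand $\varphi(y_T)$ to first order at $s=a_i$, take expectations, use \eqref{eq:mix}, and integrate in $s$. This proves the quadratic approximation with
\[
\epsilon_i\lesssim\E[\Omega^c\alpha_i^2]+(n+d)^{-2}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:A} give $\sum_i\epsilon_i^2\lesssim1$.

\paragraph{Proof of (ii).}
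Since $f$ is quadratic, at time $T$ we have
\[
\partial_s^3f(y_T)=6J_1^TBJ_2+2\delta^TBJ_3+\nabla f(w_T)^TJ_3 .
\]
Put $\chi_\tau=U(T,\tau)^T\nabla f(w_T)$. This vector does not depend on $i$ or $s$, and $\|\chi_\tau\|\le\Omega$. Define
\begin{align*}
\Gamma_i=\alpha_i^2+\|Bu_i\|+\int_0^T\Big[&\|BU(T,\tau)u_i\|+\|BU(T,\tau)H_\tau u_i\|\\
&+|u_i^T\chi_\tau|+\Big(\sum_k(x_k^T\chi_\tau)^2A_{ki}^2\Big)^{1/2}\Big]d\tau .
\end{align*}
By \eqref{eq:duh} and \eqref{eq:first}, $\|BJ_1\|+\|B\delta\|\lessapprox\Gamma_i$ at time $T$. Applying \eqref{eq:duh} to $J_3$ gives
\[
\nabla f(w_T)^TJ_3=\int_0^T\Big[\lambda_\tau\,u_i^T\chi_\tau-(X'\chi_\tau)^T(\Delta X'J_3+F)_\tau\Big]d\tau .
\]
Combining these facts with \eqref{eq:second}, \eqref{eq:third}, and the Cauchy--Schwarz inequality,
\[
|\partial_s^3f(y_T)|\lessapprox\alpha_i^2\,\Gamma_i .
\]
For any matrix $Y$ with $d$ columns, \eqref{eq:frame} gives $\sum_i\|Yu_i\|^2\le C\|Y\|_F^2/h$. By \eqref{eq:A}, $\sum_{i,k}(x_k^T\chi_\tau)^2A_{ki}^2\lesssim\Omega^2$. Hence $\|\Gamma\|\lesssim\Omega h^{-1/2}$, and
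\[
\sum_i\alpha_i^2\Gamma_i\le\Big(\sum_i\alpha_i^4\Big)^{1/2}\|\Gamma\|\lesssim\Omega h^{-1/2}.
\]
The variable $\Gamma_i$ does not depend on $s$. Taylor's formula at $a_i$ and \eqref{eq:mix} show that $\phi_i$ is $\eta_i$-quadratic with $\eta_i\lesssim\E[\Omega^c\alpha_i^2\Gamma_i]+(n+d)^{-2}$. Summing over $i$ finishes the proof.\qed

\section{Proof of Lemma~\ref{lem:path} (Moment-Preserving Path)}\label{app:path}

Fix $i$ and omit it. The function $q_ie^{\tilde g}$ is a multiple of the cavity marginal. This is a proper Gaussian, because the other sites are convex and $Q\succ0$. We seek $g_\theta=\theta g+S_\theta$ with $S_\theta$ quadratic. Let $\Pi_\theta$ be the projection onto quadratics for the weight $p_\theta=q_ie^{\tilde g-g_\theta}$. Solve the smooth three-dimensional differential equation
\[
\partial_\theta S_\theta=-\Pi_\theta g,\qquad S_1=0,
\]
backward from $\theta=1$. Then $\psi_\theta=g-\Pi_\theta g$ is orthogonal to quadratics. Since $\partial_\theta p_\theta=-\psi_\theta p_\theta$, the mass, mean, and variance of $p_\theta$ are conserved. By \eqref{eq:fp}, they equal those of $q_i$.

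A nonzero continuous function orthogonal to all quadratics under a positive weight changes sign at least three times. By Rolle's theorem, $\psi_\theta''$ vanishes somewhere. Thus the constant $(\Pi_\theta g)''$ lies in the range of $g''$, which is contained in $[0,\|x_i\|^2]$. It follows that
\[
|\psi_\theta''|\le h,\qquad0\le S_\theta''\le(1-\theta)\|x_i\|^2,\qquad0\le g_\theta''\le\|x_i\|^2 .
\]
The curvature of $-\log p_\theta$ therefore stays between two positive constants. As the mean and mass are fixed, the linear and constant coefficients of $S_\theta$ stay bounded too. So the solution extends to $[0,1]$. At $\theta=0$, the density $p_0$ is Gaussian with the moments of $q_i$, which forces $g_0=\tilde g$.

The third and fourth derivatives of $g_\theta$ are $\theta$ times those of $g$, and (i) follows. The density $p_{i,\theta}$ is a marginal of the model in $\mathcal V$ that uses $g_{i,\theta}$ at $i$ and $g_{j,0}$ at every $j\ne i$. It is regular by (F3), which proves (ii). Finally, let $R$ be $g$ minus its second-order Taylor polynomial at zero. Then $|R|\le Ch^{3/2}|s|^3$ and $\psi_\theta=R-\Pi_\theta R$. By regularity, the coefficients of $\Pi_\theta R$ are at most $Ch^{3/2}$ in absolute value. This proves (iii).\qed

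\section{Proof of Proposition~\ref{prop:exist} (Existence)}

For $\tau\in[0,1]^n$, define the cavity precisions $\beta_i>0$ by
\[
\beta_i^{-1}=x_i^T\Big(Q+\sum_{j\ne i}\tau_jx_jx_j^T\Big)^{-1}x_i .
\]
Let $\Lambda_i(y)=\log\int e^{yz-\beta_iz^2/2-\ell_i(z)}dz$. The scalar case of \eqref{eq:sandwich} gives $1/\Lambda_i''\in[\beta_i,\beta_i+1]$. With $\Lambda_i^*$ the Legendre transform, $\Phi_i(z)=\Lambda_i^*(z)-\beta_iz^2/2$ therefore satisfies $0\le\Phi_i''\le1$. Let $\hat w(\tau)$ be the unique minimizer of \eqref{eq:V} with $\Phi_i$ in place of $\ell_i$. The map $\tau\mapsto(\Phi_i''(x_i^T\hat w(\tau)))_i$ is a continuous self-map of $[0,1]^n$. By Brouwer's theorem it fixes some $\tau$.

For this $\tau$, let $\tilde\ell_i$ be the second-order Taylor polynomial of $\Phi_i$ at $\hat z_i=x_i^T\hat w$. Then $q$ has mean $\hat w$, and $z_i$ has variance $1/(\beta_i+\tau_i)$ under $q$. The cavity density of $z_i$ is proportional to $e^{y_iz-\beta_iz^2/2}$, where $y_i=\beta_i\hat z_i+\Phi_i'(\hat z_i)=(\Lambda_i^*)'(\hat z_i)$. The tilted mean is thus $\Lambda_i'(y_i)=\hat z_i$, and the tilted variance is $\Lambda_i''(y_i)=1/(\beta_i+\tau_i)$. Adjusting the constant term of each $\tilde\ell_i$ gives \eqref{eq:fp}.\qed

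\section{Proof of Proposition~\ref{prop:gauss} (Gaussian Designs)}

Here the constants depend on $K$, and $\|Y\|_{(4)}$ is the entrywise $\ell_4$ norm of a matrix. Let $\mathcal G$ be the set of designs that satisfy Assumption~\ref{as}(b) and
\[
\frac d{2n}\le\|x_i\|^2\le\frac{2d}n\quad\text{for all }i,\qquad
\sup_{\|v\|=1}\|Xv\|_4\le\nu:=2n^{-1/4}+2\sqrt{d/n}.
\]
Chevet's inequality bounds the mean of the last supremum by $(\sqrt d+(3n)^{1/4})/\sqrt n$. Gaussian concentration and the standard bounds on extreme singular values \cite{vershynin} then give $\Pr(\mathcal G)\ge1-Cne^{-d/C}$ for a suitable $\kappa$. We may assume $\Pr(\mathcal G)\ge3/4$, since otherwise the claim is vacuous for large $C_K$. For $X\in\mathcal G$ and a matrix $Y$ with columns $Y_j\in\R^d$,
\begin{equation}\label{eq:24}
\|XY\|_{(4)}^4\le\nu^4\sum_j\|Y_j\|^4\le\nu^4\|Y\|_F^4 .
\end{equation}

If $d\le\sqrt n$, then $\nu^4\le C/n$. The first inequality in \eqref{eq:24}, with $Y=NX^T$, gives $\mu\le C$.

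Now let $d>\sqrt n$, so that $\nu\le C\sqrt{d/n}$. The sum in Definition~\ref{def:mu} is convex in each $D_j$ separately. It is enough to consider diagonal entries in $\{0,1\}$. Fix $k$ and such $D_1,\dots,D_k$, and put $G(X)=XN(X)X^T$ and $\rho=1-\kappa^{-2}$. For $X,\tilde X\in\mathcal G$, telescoping the product gives
\[
\|N(X)-N(\tilde X)\|_F\le Ck\rho^k\|X-\tilde X\|_F .
\]
Since $\|N\|\le\rho^k$, it follows from \eqref{eq:24} that
\[
\|G(X)-G(\tilde X)\|_{(4)}\le L_k\|X-\tilde X\|_F,\qquad L_k=C(k+1)\rho^k\sqrt{d/n}.
\]

Changing the sign of row $i$ preserves $\mathcal G$, $N$, and the law of $X$. It changes the sign of $G_{ij}$ for $j\ne i$. Extend $G_{ij}$ from $\mathcal G$ to an $L_k$-Lipschitz function on all matrices, and antisymmetrize it under this sign change. The result agrees with $G_{ij}$ on $\mathcal G$ and has mean zero. Gaussian concentration gives $\E[G_{ij}^4\mathbf 1_{\mathcal G}]\le CL_k^4/n^2$.

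Let $\Psi$ be an $L_k$-Lipschitz extension of $(\sum_{i\ne j}G_{ij}^4)^{1/4}$ from $\mathcal G$. Then $\E[\Psi^4\mathbf 1_{\mathcal G}]\le CL_k^4$, so the median of $\Psi$ is at most $CL_k$. Concentration about the median gives
\[
\Pr\big(\Psi>CL_k+2L_k\sqrt{k+1}\big)\le e^{-2n(k+1)} .
\]
Sum this over the $2^{nk}$ choices of $D_1,\dots,D_k$ and over $k\ge0$. The total is at most $2e^{-2n}$. Since $\sup_kL_k\sqrt{k+1}\le C\sqrt{d/n}$, we have $\mu\le C$ on the rest of $\mathcal G$.\qed

\begin{thebibliography}{99}\small

\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{bcps} J. Barbier, W.-K. Chen, D. Panchenko, and M. S\'aenz. Performance of Bayesian linear regression in a model with mismatch. Preprint, 2021.

\bibitem{bkmmz} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.}, 116, 2019.

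\bibitem{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem{cflm} M. Celentano, Z. Fan, L. Lin, and S. Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. Preprint, 2023.

\bibitem{chopin} N. Chopin and J. Ridgway. Leave Pima Indians alone: binary regression as a benchmark for Bayesian computation. \emph{Statist. Sci.}, 32, 2017.

\bibitem{db15} G. Dehaene and S. Barthelm\'e. Bounding errors of expectation-propagation. In \emph{NIPS}, 2015.

\bibitem{db18} G. Dehaene and S. Barthelm\'e. Expectation propagation in the large data limit. \emph{J. R. Stat. Soc. B}, 80, 2018.

\bibitem{fls} Z. Fan, Y. Li, and S. Sen. TAP equations for orthogonally invariant spin glasses at high temperature. Preprint, 2022.

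\bibitem{gy} A. Georges and J. S. Yedidia. How to expand around mean-field theory using high-temperature expansions. \emph{J. Phys. A}, 24, 1991.

\bibitem{hs} B. Helffer and J. Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.}, 74, 1994.

\bibitem{katsevich} A. Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. Preprint, 2023.

\bibitem{kk} A. Katsevich and A. Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. Preprint, 2026.

\bibitem{kr} A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. \emph{Ann. Statist.}, 52, 2024.

\bibitem{kuss} M. Kuss and C. E. Rasmussen. Assessing approximate inference for binary Gaussian process classification. \emph{J. Mach. Learn. Res.}, 6, 2005.

\bibitem{minka} T. P. Minka. Expectation propagation for approximate Bayesian inference. In \emph{UAI}, 2001.

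\bibitem{opw} M. Opper, U. Paquet, and O. Winther. Perturbative corrections for approximate inference in Gaussian latent variable models. \emph{J. Mach. Learn. Res.}, 14, 2013.

\bibitem{ow00} M. Opper and O. Winther. Gaussian processes for classification: mean-field algorithms. \emph{Neural Comput.}, 12, 2000.

\bibitem{ow01} M. Opper and O. Winther. Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Phys. Rev. E}, 64, 2001.

\bibitem{plefka} T. Plefka. Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. \emph{J. Phys. A}, 15, 1982.

\bibitem{st} M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234, 2003.

\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{giant} S. Wang, F. Roosta-Khorasani, P. Xu, and M. W. Mahoney. GIANT: globally improved approximate Newton method for distributed optimization. arXiv:1709.03528, 2017.

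\end{thebibliography}

\end{document}
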